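# Percolation Limits of Similarity-Aware Aggregation in Decentralized Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized decentralized learning usually counters negative transfer by choosing gossip weights from task similarities and then tuning the aggregation depth $J$. We determine how much this design can achieve, in a Gaussian multi-task model where the weights may use the true task assignment. On every bounded-degree graph with well-separated tasks, normalized symmetric similarities do essentially no better than averaging within connected same-task clusters, at any depth. We then optimize over all fixed row-stochastic matrices with self-weights bounded below, on a planar grid with randomly assigned tasks. The optimal risk has three phases. At fixed signal and noise levels, it is $\Theta(1/\log J)$, $\exp(-\Theta(\log^{1/2}J))$ or $\exp(-\Theta(\log^{2/3}J))$, according as the frequency of the commonest task is below, at or above the site percolation threshold. A schedule of neighbor swaps and averages, with one stored model per client, attains $\Theta(J^{-2})$, which is optimal among all protocols. Below the threshold, fixed weights therefore need exponentially more communication than scheduled weights.

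## I. Introduction

In a wireless mesh, distance determines which clients can communicate, while applications determine which clients should learn together. A useful peer is often reachable only through clients with other tasks. Strong links to those clients introduce bias, and weak links cut off the peer.

Yin, Lv, Li, Yu and He [1] address this conflict with a fixed gossip matrix, obtained from a softmax of task similarities and applied for $J$ steps. They choose $J$ by minimizing a U-shaped upper bound that balances variance against over-consensus bias. This leaves a more basic question open: *what is the smallest personalized risk attainable by any choice of weights at a given depth?*

### A. Related Work and Motivations

The bias and variance of particular multi-task diffusion and graph-regularization rules are well studied [2], [3]. Zhao and Sayed [4] learn which neighbors share a task and disconnect the others. Khawatmi, Sayed and Zoubir [5] reuse the disconnected links as relays. Their work is the closest precedent for carrying models through mismatched clients. Sample-optimal collaboration is studied in [6]. Recently, Xu, Wang, Leng and He [7] gave sufficient conditions for a fixed symmetric coupling to beat both local training and a shared model. To our knowledge, the optimal risk over all fixed matrices on a prescribed graph has not been determined in this line of work.

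For a single task, time variation is known to accelerate mixing [8]. The data within communication range give a standard benchmark for arbitrary protocols, used for example in [9]. With a single task on a grid, however, fixed gossip already reduces variance polynomially in $J$. We show that any positive density of a second, randomly placed task rules out every polynomial rate.

### B. Contributions and Organization

- **A cluster barrier.** Theorem 1 bounds the risk of every normalized symmetric similarity rule, including that of [1], at every depth and on every graph. Its leading constant is exact for well-separated tasks.
- **A phase diagram for fixed weights.** Theorem 2, the main result, gives matching rates for every task distribution on the grid, including the critical one. The lower bounds require neither symmetry nor reversibility.
- **An optimal schedule.** Theorem 3 matches the information limit of every client under every task assignment, up to constant factors in risk and depth.

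**Table I. Optimal risk on a large grid, at fixed signal and noise levels.** Here $p_1<1$ is the largest task frequency and $p_c\approx0.593$ is the percolation threshold.

| Protocol | $p_1<p_c$ | $p_1=p_c$ | $p_1>p_c$ |
|---|---|---|---|
| Similarity weights | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| Best fixed weights | $\Theta(1/\log J)$ | $e^{-\Theta(\log^{1/2}J)}$ | $e^{-\Theta(\log^{2/3}J)}$ |
| Scheduled weights | $\Theta(J^{-2})$ | $\Theta(J^{-2})$ | $\Theta(J^{-2})$ |

Sections II and III define the model and protocols. Section IV states the results, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

### A. Network and Task Model

There are $N$ clients on a graph of maximum degree $\Delta\ge1$. Client $x$ has a known task $t(x)\in\{1,\dots,T\}$, which may stand for a whole task portfolio. A *cluster* is a connected component of the clients with one task. The number of clusters is $\kappa N$. Let $Z$ be the $N\times T$ matrix with entries $Z_{xt}=\mathbf 1\{t(x)=t\}$.

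The task optima and local sample means in $\mathbb R^d$ are
$$\theta_t\sim\mathcal N(0,\gamma^2I/d),\qquad Y_x=\theta_{t(x)}+\xi_x,\qquad \xi_x\sim\mathcal N(0,\sigma^2I/d).$$
All $\theta_t$ and $\xi_x$ are independent, and $0<\sigma\le\gamma$. The ratio $\gamma^2/\sigma^2$ is proportional to the local sample size.

### B. Personalized Objective

The risk of client $x$ is $\mathcal R_x=\mathbb E\|\hat\theta_x-\theta_{t(x)}\|^2$, and $\mathcal R$ is its average over clients. For a linear aggregator $\hat\theta=PY$,
$$\mathcal R(P)=\frac{\gamma^2}{N}\|(P-I)Z\|_F^2+\frac{\sigma^2}{N}\|P\|_F^2. \tag{1}$$
The first term is the bias and the second is the variance. Without aggregation, $\mathcal R=\sigma^2$.

## III. Decentralized Training Protocols

### A. Local Model Aggregation

A *gossip matrix* $W$ is a nonnegative row- or column-stochastic matrix supported on the edges and the diagonal. It may depend on the entire task assignment, but not on the data.

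**Definition 1 (Static Aggregator).** A static aggregator of depth $J$ is $P=\sum_{s=0}^Ja_sW^s$, where $(a_s)$ is a probability vector.

Let $K=W$ in the row-stochastic case and $K=W^\top$ otherwise.

**Definition 2 (Similarity Weights).** We call $W$ a similarity matrix if $K_{xx}\ge1/(\Delta+1)$ and $\pi_xK_{xy}=\pi_yK_{yx}$ for some numbers $\pi_x\in[1,\Delta+1]$.

This covers every row or column normalization of symmetric affinities in $[0,1]$ with unit diagonal: take $\pi_x$ to be the total affinity of $x$. In particular, it covers the softmax of [1] at every temperature, as well as Metropolis weights.

### B. Local Model Training

Suppose the local data are split into $R$ independent batches $Y^{(r)}$, each with noise level $R\sigma^2$. In round $r$, gradient steps on the squared loss produce the update $\psi\leftarrow(1-\eta_r)\psi+\eta_rY^{(r)}$, with $\eta_1=1$ and $\eta_r\in[0,1]$. Some gossip steps with $W$ follow.

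**Lemma 1 (Interleaved Training).** If at most $J$ gossip steps are used in total, the risk is at least that of a static aggregator of depth $J$ with the same $W$.

*Proof.* The output is $\sum_ra_rW^{s_r}Y^{(r)}$ for a probability vector $(a_r)$ and exponents $s_r\le J$. Its bias equals that of $P=\sum_ra_rW^{s_r}$. Its total variance is $R\sigma^2\sum_ra_r^2\|W^{s_r}\|_F^2\ge\sigma^2\|P\|_F^2$. ∎

## IV. Theoretical Formulation and Risk Analysis

Let $S$ have law $(a_s)$ and put $M=\mathbb EK^S$, so that $P$ is $M$ or $M^\top$. Define the *leakage*
$$\ell(x)=\sum_{y:\,t(y)\ne t(x)}M_{xy}.$$
The sum $\sum_x\ell(x)$ is the mass that $P$ places on mismatched pairs. Thus (1) and Cauchy–Schwarz give
$$\|M\|_F^2\le\frac{N\mathcal R}{\sigma^2},\qquad \sum_x\ell(x)\le\frac{N\sqrt{T\mathcal R}}{\gamma},\qquad \sum_x\ell(x)^2\le\frac{N\mathcal R}{\gamma^2}, \tag{2}$$
where the last inequality requires $P=M$.

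### A. The Cluster Barrier

**Theorem 1 (Similarity Weights).** For every graph, task assignment and depth, a static aggregator with a similarity matrix satisfies
$$\mathcal R\ge\frac{\kappa\sigma^2}{1+C_1\sigma^2/\gamma^2},\qquad C_1=3T(\Delta+1)^8.$$

*Proof:* See Appendix A.

Symmetric gossip restricted to same-task edges has risk tending to $\kappa\sigma^2$. As $\sigma/\gamma\to0$, no similarity score, temperature or depth improves on this by more than a factor $1+o(1)$.

### B. Time Scales of Static Aggregation

We now drop reversibility and assume only the following.

**Assumption 1 (Self-Weights).** There is a fixed $\beta\in(0,1/2]$ with $W_{xx}\ge\beta$ for all $x$.

The rule of [1] satisfies this with $\beta=1/(\Delta+1)$. Put $C_0=17/\beta$, and let $\|\cdot\|_\infty$ denote the maximum absolute row sum.

**Lemma 2 (Smoothness in Time).** If $Q$ is a $V\times V$ substochastic matrix with diagonal entries at least $\beta$, then $\|Q^s-Q^{s-1}\|_\infty\le C_0V^2/s$ for all $s\ge1$.

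*Proof:* See Appendix B.

Let $(X_s)$ be the Markov chain with kernel $K$, independent of $S$. Let $n\le J$ be an integer median of $S$. Write $\tau$ for the exit time from the initial cluster, and define the *time scale*
$$h(z)=\inf\{h\ge1:\mathbb P_z(\tau\le h)\ge1/2\}.$$
A cluster is *$\delta$-clean* if $\ell\le\delta$ on the cluster and on all its neighbors.

**Lemma 3 (Crossing Clusters Consumes Time Scales).** Let $m\ge1$, $\Lambda\ge2$ and $\delta=\beta^2/(10^4\Lambda m^3)$. Let $\mathcal C$ be a family of $\delta$-clean clusters of size at most $m$, and let $h_{\min}$ be the smallest time scale of their members. Under Assumption 1, on any graph:

(a) From any start, the expected number of clusters of $\mathcal C$ visited by time $n$ is at most
$$20+8\max\{0,\log_\Lambda(n/h_{\min})\}.$$

(b) If a set $U$ satisfies $h_{\min}\le n/(8C_0|U|^2)$, then some neighbor $y$ of a cluster of $\mathcal C$ has $\mathbb P_y(X_0,\dots,X_n\in U)<1/2$.

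*Proof:* See Appendix C.

Only logarithmically many time scales are available, so part (a) limits how far information can travel without leakage. Part (b) says that a small time scale forces some nearby walk to travel far. Combining the two gives the sharp subcritical rate.

### C. Optimal Risk at a Given Depth

**Assumption 2 (Random Assignment).** The graph is the $L\times L$ grid. Tasks are independent, with probabilities $p_1\ge\dots\ge p_T>0$, where $T\ge2$.

Let $p_c$ be the site percolation threshold of $\mathbb Z^2$. For each assignment, minimize the risk over all row-stochastic static aggregators of depth $J$ satisfying Assumption 1. Let $\mathcal R_*(J)$ be the expectation of this minimum. Positive constants $c,C$ depend only on $\beta$ and $(p_t)$, and may change between occurrences.

**Theorem 2 (Phase Diagram for Fixed Weights).** Under Assumptions 1 and 2, for $2\le J\le L$:

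(i) If $p_1<p_c$, then
$$c\min\Big\{\sigma^2,\frac{\gamma^2}{\log J}\Big\}\le\mathcal R_*(J)\le C\min\Big\{\sigma^2,\frac{\gamma^2}{\log J}\Big\}.$$

(ii) If $p_1=p_c$, then
$$c\sigma^2e^{-C\log^{1/2}J}\le\mathcal R_*(J)\le C\gamma^2e^{-c\log^{1/2}J}.$$

(iii) If $p_1>p_c$, then
$$c\sigma^2e^{-C\log^{2/3}J}\le\mathcal R_*(J)\le C\gamma^2e^{-c\log^{2/3}J}.$$

The lower bounds hold for every $L$. They also hold for column-stochastic matrices, with $\log^2J$ replacing $\log J$ in (i).

*Proof:* See Appendices D and E.

Since $p_c>1/2$, equally likely tasks always fall under (i). Reducing the risk to a sufficiently small constant fraction of $\sigma^2$ then takes depth $\exp(\Theta(\gamma^2/\sigma^2))$, which is exponential in the local sample size.

The upper bounds show that asymmetric weights do eventually pass the cluster barrier. In our construction, a sparse backbone carries different task averages at different times. Each client selects its own task through the length of its memory.

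### D. Optimal Scheduled Aggregation

Let $n_x(J)$ count the clients with task $t(x)$ within graph distance $J$ of $x$.

**Theorem 3 (Scheduled Weights).** Consider any assignment on the $L\times L$ grid, with $L$ a power of two and $1\le J\le L$.

(a) Every protocol with $J$ communication steps satisfies
$$\mathcal R_x\ge\frac{\sigma^2}{2n_x(J)}\ge\frac{\sigma^2}{10J^2}.$$

(b) Some schedule of $O(J)$ steps has zero bias and $\mathcal R\le2T\sigma^2/J^2$. In each step, disjoint pairs of neighbors swap or average their models.

(c) If a client may also copy its partner's model, then $O(J)$ steps give zero bias and $\mathcal R_x\le18\sigma^2/n_x(J)$ for every $x$.

The implied constants are absolute. The actions of a client depend only on its position and on the tasks within distance $O(J)$.

*Proof:* See Appendix F.

The schedule in (b) preserves the network mean at every step, as the protocol of [1] does.

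**Remark 1 (Role of Self-Weights).** Swaps violate Assumption 1, but schedules that satisfy it still attain a polynomial rate. An update $\psi_x\leftarrow\lambda\psi_x+(1-\lambda)\psi_y$ is reproduced within $2^{1-u}$ in $\|\cdot\|_\infty$ by $u$ steps with self-weight $\max\{1/2,\lambda^{1/u}\}$.

In a $b\times b$ block, use the bottom row as $T$ registers and the second row as a corridor. Accumulate the task averages of the third row in the registers. Then copy them to their destinations, filling rows from the top down and giving up the bottom two. This takes $O(b^3)$ updates. With $u=\lceil5\log_2b\rceil$, the expected risk under Assumption 2 is $O(\gamma^2/b)$ at depth $O(b^3\log b)$.

## V. Conclusion

The value of aggregation depth depends on how same-task clients are connected. Symmetric similarity weights are limited by the cluster density. The best fixed weights follow three subpolynomial laws separated by the percolation threshold, while scheduled weights reach the information limit.

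The analysis uses quadratic losses and data-independent weights. Theorem 1 and Lemma 3 hold on every graph, but the matching rates are proved for the grid. We have not determined the exact rate for nonreversible column-stochastic matrices, or for fixed matrices with signed entries or vanishing self-weights.

## Appendix

### A. Proof of Theorem 1

Put $B=\Delta+1$. For a cluster $C$, define
$$\lambda_C=\frac1{|C|}\sum_{x\in C,\,y\notin C}M_{xy},\qquad q_C=\frac1{\pi(C)}\sum_{x\in C,\,y\notin C}\pi_xK_{xy}.$$
A chain started from $\pi$ conditioned on $C$ has law at most $\pi/\pi(C)$ at all times. It therefore steps out of $C$ with probability at most $q_C$ per step. Hence $\lambda_C\le B\,\mathbb E\min\{1,Sq_C\}$.

*Resolvent estimate.* The matrix $\Gamma_s=(I+s(I-K))^{-1}$ is stochastic. Let $\ell_s$ be its leakage and put $\bar\ell=\mathbb E\ell_S$. Let $u$ be the column of $\Gamma_sZ$ for the task of $C$. On $C$ we have $\ell_s=1-u=s(I-K)u$. On the neighbors of $C$ we have $u\le\ell_s$.

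Sum over $C$ with weights $\pi$. Internal edges cancel, leaving
$$\sum_{x\in C}\pi_x\ell_s(x)\ge s\sum_{x\in C,\,y\notin C}\pi_xK_{xy}\big(1-\ell_s(x)-\ell_s(y)\big).$$
If $q_C>0$, this reads $\alpha_s\ge sq_C(1-\alpha_s')$. Here $\alpha_s$ is an average of $\ell_s$ on $C$, and $\alpha'_s$ is an average of $\ell_s(x)+\ell_s(y)$ over boundary edges. The averaging weights do not depend on $s$. It follows that $\min\{1,sq_C\}\le\alpha_s+\alpha'_s$, and so
$$\lambda_C\le3B\max_{C\cup\partial C}\bar\ell,$$
where $\partial C$ is the set of neighbors of $C$. This is trivial if $q_C=0$. Each client belongs to at most $B$ sets $C\cup\partial C$, so $\sum_C\lambda_C^2\le9B^3\sum_x\bar\ell(x)^2$.

*Spectral comparison.* The matrix $I-K$ is self-adjoint in $\ell^2(\pi)$, with spectrum in $[0,2-2/B]$. On this interval, for integers $s\ge0$,
$$1-(1-\lambda)^s\ge\frac2B\,\frac{s\lambda}{1+s\lambda}.$$
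For $\lambda\le1$ use $(1-\lambda)^s\le(1+s\lambda)^{-1}$, and otherwise use $|1-\lambda|\le1-2/B$. Averaging over $S$ and comparing norms gives
$$\sum_x\bar\ell(x)^2\le\|(I-\mathbb E\Gamma_S)Z\|_F^2\le\tfrac14B^3\|(I-M)Z\|_F^2.$$
Reversibility gives $M\le BP$ entrywise. Since the rows of $(I-M)Z$ sum to zero,
$$\|(I-M)Z\|_F^2\le T\sum_x\sum_{t\ne t(x)}(MZ)_{xt}^2\le TB^2\|(I-P)Z\|_F^2.$$
Thus $\sum_C\lambda_C^2\le C_1\|(I-P)Z\|_F^2$. By Cauchy–Schwarz, $\sum_{x,y\in C}M_{xy}^2\ge(1-\lambda_C)^2$. Therefore
$$N\mathcal R\ge\sum_C\Big[\sigma^2(1-\lambda_C)^2+\frac{\gamma^2}{C_1}\lambda_C^2\Big].$$
Minimizing each summand proves the theorem. ∎

### B. Proof of Lemma 2

The proof combines the polygon idea of Dmitriev and Dynkin [10] with the variation argument of LeVeque and Trefethen [11]. Related resolvent estimates appear in [12]. By scaling $Q$ and $\beta$ by a factor tending to one, we may assume that $Q$ has spectral radius below one.

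*Resolvent bound.* Let $|z|=1$, $0\ne g\in\mathbb C^V$ and $\varepsilon=\|(z-Q)g\|_\infty$. Since $\|Q-\beta I\|_\infty\le1-\beta$,
$$\varepsilon\ge\big(|z-\beta|-(1-\beta)\big)\|g\|_\infty\ge\beta(1-\operatorname{Re}z)\|g\|_\infty. \tag{3}$$

Let $H(\phi)=\max_x|\operatorname{Re}(e^{-i\phi}g_x)|$. This is the support function of the polygon with vertices among $\pm g_x$. It has period $\pi$, and a period consists of at most $V$ arcs on which $H''=-H$.

Inside an arc, $\pm e^{-i\phi}g_x=H+iH'$ for some $x$ and some sign. Since $|\operatorname{Re}(e^{-i\phi}(Qg)_x)|\le H$, we obtain
$$H\operatorname{Re}z-H'\operatorname{Im}z\le H+\varepsilon.$$
By (3), $-H'\operatorname{Im}z\le2\varepsilon/\beta$.

Suppose $\operatorname{Im}z\ne0$ and put $\eta=2\varepsilon/(\beta|\operatorname{Im}z|)$. Then $H'\le\eta$ throughout, or $H'\ge-\eta$ throughout. As $H'$ has mean zero, $\int_0^\pi|H'|\le2\pi\eta$. In particular, $\max H-\min H\le\pi\eta$.

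On an arc of length $l$, the function $H'$ decreases at rate at least $\min H$, so the integral of $|H'|$ is at least $(\min H)l^2/4$. Summing over arcs gives $(\min H)\pi^2/(4V)\le2\pi\eta$. Hence $\|g\|_\infty=\max H\le6V\eta$. Together with (3), this yields
$$\|(z-1)(z-Q)^{-1}\|_\infty\le13V/\beta\qquad(|z|=1).$$

*Fourier coefficients.* For a state $x$ and real $f$ with $\|f\|_\infty\le1$, put
$$\Phi(z)=(z-1)\big[(z-Q)^{-1}f\big]_x=f_x+\sum_{s\ge1}z^{-s}\big[(Q^s-Q^{s-1})f\big]_x.$$
This rational function has degree at most $V$. On the unit circle, each of its real and imaginary parts is either constant or takes every value at most $2V$ times. So the total variation of $\Phi$ is at most $8V\cdot13V/\beta$. Integration by parts bounds its $s$-th coefficient by $104V^2/(2\pi\beta s)\le C_0V^2/s$. ∎

### C. Proof of Lemma 3

We may assume $n\ge1$. Write $\nu_y^s=K^s(y,\cdot)$ and $|\mu\wedge\nu|=\sum_v\min\{\mu(v),\nu(v)\}$. For $1\le u\le n$, define the overlap
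$$\omega(y,u)=|\nu_y^n\wedge\nu_y^{n-u}|.$$

*Confinement gives large overlap.* Apply Lemma 2 to the restriction of $K$ to a set $U$. Applying $K$ to two measures cannot decrease their overlap. Hence, for $s'\ge s\ge1$,
$$|\nu_y^{s'}\wedge\nu_y^{s'+u}|\ge\mathbb P_y(X_0,\dots,X_s\in U)-C_0|U|^2u/s. \tag{4}$$
Also $\omega(y,1)\ge\beta$, because $K^n\ge\beta K^{n-1}$ entrywise.

*Cleanliness gives small overlap.* For $w$ in a $\delta$-clean cluster $C$,
$$\mathbb E_w[\omega(X_\tau,\tau);\,\tau\le n]\le4\delta. \tag{5}$$
To see this, let $S'$ be $S$ conditioned on $S\ge n$, and put $f(v)=\mathbb P_v(t(X_{S'-n})=t(w))$. Since $\mathbb P(S\ge n)\ge1/2$, we have $\nu_w^n(1-f)\le2\delta$. Every $y\in\partial C$ has a different task from $w$, so $\nu_y^nf\le2\delta$. Now use $\omega(y,u)\le\nu_y^nf+\nu_y^{n-u}(1-f)$ and the strong Markov property at $\tau$.

*Part (b).* Suppose the conclusion fails. By (4) with $s=s'=n-u\ge n/2$, every such neighbor $y$ has $\omega(y,u)\ge1/4$ for all $u\le h_{\min}$. At a site attaining $h_{\min}$, the left side of (5) is then at least $1/8>4\delta$, a contradiction.

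*Part (a), short exits.* Let $Q$ be the restriction of $K$ to $C\in\mathcal C$. Splitting time into blocks of length $b$ and using the Markov property gives
$$\sum_{s<h}Q^s(z,w)\le\lceil h/b\rceil\sum_{s<b}Q^s(w,w).$$
Multiply by $K_{wy}$. This compares exit through the edge $(w,y)$ by time $h$, starting at $z$, with exit through the same edge by time $b$, starting at $w$. Sum over exit edges and apply (5) at each $w$. For $z\in C$ and $b\le n$,
$$\mathbb E_z\Big[\min_{u\le b}\omega(X_\tau,u);\,\tau\le h\Big]\le4\delta m\lceil h/b\rceil. \tag{6}$$

*One scale.* Fix $H=(n/4)\Lambda^{-j}$ with an integer $j\ge1$. Let $A_H$ consist of the members of clusters of $\mathcal C$ with $H\le h(z)<\Lambda H$. Let $g(y)$ be the probability of hitting $A_H$ from $y$ by time $n/2$. Put
$$b=\max\{1,\lfloor H/(8C_0m^2)\rfloor\}.$$
We claim that $\omega(y,u)\ge\beta g(y)/2$ for $u\le b$. This is clear if $b=1$.

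Otherwise, put $s=\lceil H\rceil-1\ge H/2$. From each $z'\in A_H$, the chain stays in its cluster for $s$ steps with probability at least $1/2$. By (4), $|\nu_{z'}^{s'}\wedge\nu_{z'}^{s'+u}|\ge1/4$ for all $s'\ge s$. Decompose $\nu_y^n$ and $\nu_y^{n-u}$ at the first hit of $A_H$ by time $n/2$. The remaining time is at least $n/2-u\ge s$, because $u\le H\le n/8$. Thus $\omega(y,u)\ge g(y)/4$, proving the claim.

For $z\in A_H$ we have $\lceil h(z)/b\rceil\le17C_0\Lambda m^2$. By (6),
$$\mathbb E_z[g(X_\tau);\,\tau<\infty]\le\frac12+\frac{136\,C_0\Lambda m^3\delta}{\beta}\le\frac34.$$
So after each visit to $A_H$, the chain leaves that cluster and visits $A_H$ again by time $n/2$ with probability at most $3/4$. The expected number of clusters in which it visits $A_H$ by that time is at most $4$.

*All scales.* At most $1+\max\{0,\log_\Lambda(n/h_{\min})\}$ of the sets $A_H$ are nonempty. The remaining sites have $h(z)\ge n/4$. A visit to one of them starts a stay of at least $n/4$ steps in its cluster with probability at least $1/2$. At most three disjoint such stays begin by time $n/2$. These sites therefore contribute at most $6$ clusters in expectation.

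Add the contributions, and apply the result to both halves of $\{0,\dots,n\}$. ∎

### D. Proof of Theorem 2: Lower Bounds

Extend the assignment independently to $\mathbb Z^2$. Call a site *open* if it has task 1, and *closed* otherwise. A $*$-path may use diagonal steps. Let $B_r(x)$ be the sup-norm ball. We use three classical facts [13]–[15].

- **(P1)** For site percolation below $p_c$, the probability of an open path from a given site to distance $r$ is at most $Ce^{-cr}$. Above $p_c$, the same holds for closed $*$-paths.
- **(P2)** At $p_c$, rectangles of bounded aspect ratio have open crossings with probability bounded below, and likewise closed $*$-crossings. By Harris's inequality, the same holds for circuits in rectangular annuli of fixed shape.
- **(P3)** Decreasing events on finitely many sites occur on disjoint witnesses with probability at most the product of their probabilities. This is the BK inequality.

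The path properties below are defined in $\mathbb Z^2$. They pass to the finite grid, because restriction only splits clusters.

#### 1) The critical and supercritical phases

Call $x$ *$(k,D)$-shielded* if every path from $x$ to the outside of $B_D(x)$ visits at least $k$ clusters contained in $B_D(x)$. Let $\varphi$ be the probability of this event. Take $k\ge80$, $m=(2D+3)^2$, $\Lambda=\max\{2,J^{32/k}\}$, and $\delta$ as in Lemma 3.

Suppose $x$ is shielded and $\ell\le\delta$ on $B_{D+1}(x)$. By Lemma 3(a), the chain visits at most $k/2$ of these clusters in expectation by time $n$. It therefore stays in $B_D(x)$ with probability at least $1/2$. Since $\mathbb P(S\le n)\ge1/2$, we get $M(x,B_D(x))\ge1/4$. Hence $\sum_yM_{xy}^2\ge1/(16m)$.

It follows that, for every assignment and aggregator,
$$\#\{\text{shielded clients}\}\le16m\|M\|_F^2+\frac m\delta\sum_x\ell(x).$$
Apply (2) to a minimizing aggregator, take expectations and use Jensen's inequality. In both the row and column cases, the expected minimum risk is at least
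$$c\,\sigma^2\varphi^2D^{-16}J^{-64/k}. \tag{7}$$

For (iii), a checkerboard of tasks 1 and 2 on $B_{k+1}(x)$ makes $x$ $(k,k)$-shielded. Thus $\varphi\ge e^{-Ck^2}$. Take $k=80+\lceil\log^{1/3}J\rceil$ in (7).

For (ii), consider the event that $B_{2\cdot4^j}(x)\setminus B_{4^j}(x)$ contains an open circuit around $x$, and $B_{4^{j+1}}(x)\setminus B_{2\cdot4^j}(x)$ contains a closed $*$-circuit around $x$. These events are independent over $j$, with probabilities bounded below by (P2). With probability at least $1/2$, at least $k$ of the first $Ck$ occur.

Their open circuits lie in distinct clusters, each enclosed by the following closed circuit. Every outward path meets all of them. So $\varphi\ge1/2$ for some $D\le e^{Ck}$. Take $k=80+\lceil\log^{1/2}J\rceil$ in (7).

#### 2) The subcritical phase

*Regular sites.* We first find constants $a,m$ such that, for every sufficiently large $r_0$, each $x$ is *regular* with probability at least $1/2$. Regularity means that for all $r\in\{r_0,3r_0,9r_0,\dots\}$, every path from $B_r(x)$ that leaves $B_{2r}(x)$ first visits at least $2ar$ clusters of size at most $m$.

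Tile the plane by $b\times b$ blocks. Call a block *coarse* if the cluster of one of its sites reaches distance $b$ from that site. By (P1) for each task, this has probability $\epsilon\to0$ as $b\to\infty$. Blocks whose coordinates agree modulo 3 are independent.

Any path as above visits a self-avoiding sequence of $k=\lfloor r/b\rfloor$ adjacent blocks. There are at most $(2r+1)^24^k$ such sequences. A given one has at least $k/2$ coarse blocks with probability at most $2^k\epsilon^{k/18}$. Fix $b$ so that $8\epsilon^{1/18}\le1/2$. For large $r_0$, the union bound over all sequences and radii is then at most $1/2$.

Otherwise, every such path visits at least $k/2$ blocks that are not coarse. A cluster meeting one of them has size at most $4b^2$ and meets at most nine blocks. This proves the claim with $m=4b^2$ and $a=1/(72b)$.

*Quiet sites.* Take $\Lambda=2$ and $\delta$ as in Lemma 3. Enlarge $r_0$ so that, for all $r\ge r_0$,
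$$r\ge m,\qquad ar\ge80,\qquad 2^{ar/32}\ge8C_0(13r)^4.$$
Let $r_1\le C\log J$ be the first radius in the sequence that exceeds $(32/a)\log_2J$.

Call $y$ *bad* if $\ell(y)>\delta$. Call $x$ *quiet* if $B_{3r}(x)$ contains at most $ar/5$ bad sites for each radius $r\le r_1$ in the sequence. If there are $N_{\rm bad}$ bad sites, the number of clients that are not quiet is at most
$$\sum_{r\le r_1}\frac{(6r+1)^2}{ar/5}\,N_{\rm bad}\le CN_{\rm bad}\log J. \tag{8}$$

*Confinement.* Fix a regular, quiet $x$. Let $\mathsf H(r)$ be the statement that, from some $y\in B_r(x)$, the chain leaves $B_{2r}(x)$ by time $n$ with probability at least $1/2$.

Assume $\mathsf H(r)$ for a radius $r\le r_1$. Let $\mathcal C$ consist of the $\delta$-clean clusters of size at most $m$ that meet $B_{2r}(x)$. Every cluster of that size meeting $B_{2r}(x)$ lies, with its neighbors, in $B_{3r}(x)$. A bad site spoils at most five clusters. So each escaping path visits at least $ar$ members of $\mathcal C$.

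The expected number visited is thus at least $ar/2$. Lemma 3(a) gives
$$1\le h_{\min}\le n\,2^{-ar/32}.$$
This is impossible for $r=r_1$. For smaller $r$, Lemma 3(b) with $U=B_{6r}(x)$ gives $\mathsf H(3r)$. Hence $\mathsf H(r_0)$ is false.

As before, it follows that $M(x,B_{2r_0}(x))\ge1/4$, so $\sum_yM_{xy}^2\ge c$. With (8),
$$\#\{\text{regular clients}\}\le C\|M\|_F^2+CN_{\rm bad}\log J.$$
In the row case, use $N_{\rm bad}\le\delta^{-2}\sum_x\ell(x)^2$ and (2). Taking expectations gives
$$\tfrac12\le C\,\mathcal R_*(J)\big(\sigma^{-2}+\gamma^{-2}\log J\big),$$
which proves (i). In the column case, use $N_{\rm bad}\le\delta^{-1}\sum_x\ell(x)$, (2) and Jensen's inequality. This gives the bound with $\log^2J$. ∎

### E. Proof of Theorem 2: Upper Bounds

#### 1) Broadcasting with fixed weights

Let $\mu_1,\dots,\mu_k\ge8$ be powers of two, and set
$$\Pi=\prod_{r=1}^k\mu_r^{2T},\qquad F=(2\Pi)^3,\qquad \Sigma=\{0,\dots,F^2-1\}^2.$$
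A *ranked tree* is a subtree of $\Sigma$ rooted at $(0,0)$, with vertex ranks in $\{0,\dots,k\}$, such that:

- the root has rank zero;
- ranks do not decrease away from the root;
- a vertex with the same positive rank as its parent has the same task as its parent.

The tree may depend on the assignment. For $r\ge1$, let $\varphi_r$ be the expected fraction of $\Sigma$ with rank $r$. Put $\varphi_0=1-\sum_{r\ge1}\varphi_r$.

**Lemma 4.** If $F^6\le J\le L$, then
$$\mathcal R_*(J)\le C\gamma^2\Big(\Pi^{-1}+\varphi_0+\sum_{r\ge1}\varphi_r\mu_r^{-2}\Big).$$

*Proof.* Partition $[F^{2/3},F/2)$ into consecutive *windows*, indexed lexicographically by pairs $(r,t)$ of a positive rank and a task. Window $(r,t)$ has the form $[a,a\mu_r^2)$. The endpoints fit because $F^{2/3}\Pi=F/2$.

*Sources.* Tile the grid by cells, each a copy of $\Sigma$ with one extra row below it. In that row, excluding its last site, greedily select *sources* $v_1,\dots,v_F$ from left to right. Source $v_i$ must have the task of the window containing $F-i$, or task 1 if there is no such window.

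The expected search length is at most $F/p_T$, so the search fails with probability at most $C/F$. Failed cells, incomplete cells and sites of $\Sigma$ outside the tree perform no aggregation.

*Weights.* The successor of a tree vertex is its parent. The root leads to the left end of the extra row, which is traversed from left to right. The last site is absorbing. Every other site $v$ of the tree or row puts weight $1/m_v$ on its successor and the rest on itself, where:

- $m_v=F^5$ for sources;
- $m_v=a\mu_rF^5$ if the rank $r$ of $v$ exceeds its parent's and window $(r,t(v))$ begins at $a$; these sites are *slow*;
- $m_v=2$ otherwise; these sites are *fast*.

All self-weights are at least $1/2$. We use $P=W^{F^6}$. The associated chain follows successors, with independent geometric holding times of means $m_v$. Measure time in units of $F^5$, so that the horizon is $F$.

*Timing.* Start at $x$ of rank $r\ge1$, and write $\mu=\mu_r$. The first slow site $x'$ on its route, possibly $x$ itself, has the rank and task of $x$. Let $[a,a\mu^2)$ be its window. Later slow sites use distinct earlier windows, so their mean holding times sum to at most $a$.

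Let $s$ and $s_0$ be the total times at slow and fast sites. Let $A_i$ be the total time at the first $i$ sources. The geometric law, Markov's inequality and Kolmogorov's maximal inequality give
$$\mathbb P(s<2a)\le\frac2\mu,\qquad \mathbb P(s>a\mu^2/2)\le\frac4\mu,\qquad \mathbb P(s_0>1)\le\frac4F,$$
$$\mathbb P\Big(\max_i|A_i-i|>F^{2/3}/2\Big)\le4F^{-1/3}.$$

The arrival time at a nonabsorbing site $v$ after $x'$ includes the holding time of $x'$ as an independent summand. Its point masses are therefore at most $1/m_{x'}$. So $v$ is occupied at the horizon with probability at most $m_v/m_{x'}$. This is at most $F^{-2/3}$ for each source, and it sums to at most $4/F$ over the fast sites after $x'$.

Exclude the four displayed events, and the event of ending at a fast site after $x'$. Their total probability is at most $7/\mu$. Outside them, the chain has passed all slow sites and has not been absorbed. It is therefore at a source $v_i$ with
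$$s+A_{i-1}\le F<s+1+A_i.$$
Then $|F-i-s|\le1+F^{2/3}/2\le a$, so $F-i\in[a,a\mu^2)$. Hence $t(v_i)=t(x)$.

We conclude that $\ell(x)\le7/\mu$ and $\sum_yP_{xy}^2\le F^{-2/3}+(7/\mu)^2$. The bias of $x$ is at most $2\gamma^2\ell(x)^2$, so $\mathcal R_x\le C\gamma^2\mu^{-2}$. Every other client has risk at most $3\gamma^2$. Extra rows, incomplete cells and failed cells make up an expected fraction $O(1/\Pi)$ of the grid. ∎

In the applications below we may assume that $J$ is large, since $\mathcal R_*\le\sigma^2\le\gamma^2$ always holds.

#### 2) Part (i)

Let $D=2^q$ and $D_j=D/2^j$. Let $\Sigma_j$ consist of the sites of $\Sigma$ with a coordinate divisible by $D_j$. Then $\Sigma_0$ is connected and $\Sigma_q=\Sigma$. Give rank zero to a spanning tree of $\Sigma_0$.

Each $x\in\Sigma_j\setminus\Sigma_{j-1}$ is at some distance $e\le2D_j$ from $\Sigma_{j-1}$ within $\Sigma_j$. Give it a parent one step closer, and rank $(j,e)$. Order all pairs with $1\le j\le q$ and $1\le e\le2D_j$ lexicographically. Positive ranks then increase strictly away from the root.

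Take $\mu_{(j,e)}=2^{j+2}$. Then $\Pi\ge D$ and $\log F\le C\sum_jjD_j\le CD$. The set $\Sigma_j$ has density at most $2^{j+1}/D$. Lemma 4 gives
$$\mathcal R_*(J)\le\frac{C\gamma^2}{D}\Big(1+\sum_{j\ge1}2^j4^{-j}\Big)\le\frac{C\gamma^2}D$$
whenever $\log J\ge CD$. Choose $D$ of order $\log J$ and combine with $\mathcal R_*\le\sigma^2$.

#### 3) Parts (ii) and (iii)

Let $D=2^q\ge8$. Give rank zero to a spanning tree of the *backbone*, the union of $\Sigma_0$ and the boundary of $\Sigma$.

For any other site, minimize the number of task changes along paths that avoid the backbone and end next to it. Its rank is one plus this minimum. Its parent is the next site on a shortest minimizing path, or a backbone neighbor if it has one. Keep the sites of rank at most $2k$. This is a ranked tree with $2k$ positive ranks.

Take every $\mu_r=D$. If $\psi$ bounds the probability that a site is discarded, Lemma 4 gives
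$$\mathcal R_*(J)\le C\gamma^2(2^{-q}+\psi)\qquad\text{whenever }\log J\ge Ckq. \tag{9}$$

We bound $\psi$ by the circuit argument familiar from critical first-passage percolation [16]. Let $U_i$ be the set reached from $x$ by paths with fewer than $i$ closed sites, not counting $x$. If $U_k\not\subset B_{D-1}(x)$, such a path reaches the backbone with at most $2k-1$ task changes, and $x$ is kept.

Otherwise, the outer boundaries of $U_1,\dots,U_k$ are closed and disjoint. They contain $k$ disjoint closed $*$-circuits around $x$ in $B_D(x)$.

For $0\le j\le q$, let $E_j$ be the event that a closed $*$-path in $B_D(x)$ joins the segment $x+[2^j,2^{j+1})\times\{0\}$ to the vertical line through $x$. Each circuit witnesses some $E_j$, and at most $2^j$ circuits meet the $j$-th segment. By (P3), we may take
$$\psi=\sum_{\{j_1,\dots,j_k\}}\ \prod_{i=1}^k\mathbb P(E_{j_i}),$$
where the sum is over multisets in which $j$ occurs at most $2^j$ times.

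*At $p_c$.* An open circuit around the segment, lying strictly to the right of $x$, prevents $E_j$. For $j=0$, one open site suffices. By (P2), $\mathbb P(E_j)\le\alpha$ for a constant $\alpha<1$. With $q=\lfloor\varepsilon k\rfloor$ and a small constant $\varepsilon$,
$$\psi\le\binom{k+q}{q}\alpha^k\le e^{-ck}.$$
Taking $k$ of order $\log^{1/2}J$ in (9) proves (ii).

*Above $p_c$.* At least $k/2$ of the indices satisfy $2^{j_i}\ge k/4$. For these, (P1) gives $\mathbb P(E_{j_i})\le Ce^{-ck}$. With $q=k^2$,
$$\psi\le(q+1)^k(Ce^{-ck})^{k/2}\le Ce^{-c'k^2}.$$
Taking $k$ of order $\log^{1/3}J$ in (9) proves (iii). ∎

### F. Proof of Theorem 3

*Part (a).* The output of $x$ depends only on data within distance $J$. Given those data, the total posterior variance of $\theta_{t(x)}$ is
$$\big(\gamma^{-2}+n_x(J)\sigma^{-2}\big)^{-1}\ge\frac{\sigma^2}{2n_x(J)}.$$
Also $n_x(J)\le2J^2+2J+1\le5J^2$.

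*A routing primitive.* Any permutation of an $a\times a'$ grid can be carried out in at most $2a+a'$ steps of disjoint neighbor swaps [17]. We combine this with classical recursive doubling.

Consider disjoint sets of models with power-of-two sizes, in a square whose side $b$ is a power of two. Number the sites by interleaving the binary digits of their coordinates. Route the sets to consecutive intervals, in decreasing order of size. Each then occupies an aligned dyadic interval.

At stage $i\ge0$, within each set of size above $2^i$, pair the positions that differ only in bit $i$. Each aligned interval of length $2^{i+1}$ is a rectangle with sides $O(2^{i/2})$ and can be tiled by dominoes. In $O(2^{i/2})$ steps, we can bring all partners together, combine them and return them.

After the last stage, undo the initial routing. The total depth is $O(b)$. If the combination is averaging, every member of a set receives its mean. If it is copying the model of smaller variance, every member receives a best model of the set.

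*Part (b).* Let $b\in[J,2J)$ be a power of two, and tile the grid by $b\times b$ blocks. Suppose a task has $s\ge1$ clients in a block, where $2^k\le s<2^{k+1}$. Cover them by two sets $A,A'$ of size $2^k$. These sets intersect. Average over $A$ and then over $A'$, for all tasks and blocks in parallel.

Only models of the same task are combined, so the bias is zero. Both passes are doubly stochastic, so every final coefficient in this class is at most $2^{-k}\le2/s$. Each of its clients thus has risk at most $2\sigma^2/s$. A block contributes at most $2T\sigma^2$ in total, which proves (b).

*Part (c).* After (b), process in turn the four shifted tilings by $2\times2$ groups of blocks, omitting incomplete groups. Cover each task class of a group by $A,A'$ as above. Run the copying primitive on $A$, then $A'$, then $A$ again. This gives the whole class its smallest variance, and no client's variance increases.

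Any two blocks that share an edge or a corner lie in a common group. Among the block of $x$ and the at most eight blocks around it, one contains at least $n_x(J)/9$ clients with task $t(x)$. Hence $\mathcal R_x\le18\sigma^2/n_x(J)$. There are a constant number of passes, each of range and depth $O(b)$, which gives the depth and locality claims. ∎
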